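# A SHORT PROOF OF THE NEARLY PARAMETRIC RATE FOR OPTION PRICING BY LOG-NORMAL MIXTURES

Claude

*Autonomous unpublished manuscript*

We study the least squares fit of a nonparametric mixture of log-normal distributions to noisy call prices. Yuan (2009) proved, by way of metric entropy, that the fitted pricing function has squared error of order $\ln^2 n/n$. We give a self-contained proof of about one page, which truncates the exponential series and then argues as in linear regression. The assumptions are unchanged, and the rate improves to $\ln n/n$. A nearly parametric rate for the state price density follows. Its logarithmic factor is larger than the $\ln^4 n$ stated in that paper, and we show that no estimate attains the stated factor in general.

*Key words and phrases.* European call options, least squares, linear approximation, nonparametric mixture, state price density.

**1. Introduction.** In a market without arbitrage, a European call with strike $X$ and time to maturity $\tau$ is worth

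$$(1.1)\qquad C(X)=e^{-r\tau}\int_0^\infty (S-X)_+f(S)\,dS,$$

where $r$ is the interest rate and $f$ the state price density. Since $f=e^{r\tau}C''$ [Breeden and Litzenberger (1978)], recovering $C$ and $f$ from quoted prices is a regression problem with shape constraints [Aït-Sahalia and Duarte (2003)]. Yuan (2009) enforces the constraints by taking $f$ to be a mixture of log-normal densities, and chooses the mixing distribution by least squares. His main result, Theorem 3.1, is a tail bound which puts the mean squared pricing error at order $\ln^2 n/n$.

The original proof, which is the only one we know, estimates covering numbers. It expands the Black–Scholes formula, treats large strikes separately, reduces to finitely many atoms by the moment matching lemma of Ghosal and van der Vaart (2001), and discretizes the parameters. The resulting entropy integral is then passed to a theorem of van de Geer (1990), which rests on chaining. In the related problem of maximum likelihood for normal location mixtures, the rate $\ln n/n$ has recently been reached; see Chen and Wu (2026), Wang and Li (2026) and the references there. Those arguments also go through entropy, in a local bracketing form.

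Our proof needs no covering numbers, moment matching, division of the strikes into cases or empirical process theory. One inequality for the exponential series shows that every admissible pricing function is uniformly within $1/n$ of a fixed *linear* space of dimension $O(\ln n)$. The error is then governed by the projection of the noise on that space.

The ingredients have precedents. Taylor expansion of the normal kernel underlies the entropy bounds above, and for location mixtures it is customary to factor out a fixed normal density first, as Wang and Li (2026) do. Here we factor out a Gaussian narrower than every component. All terms of the series become non-negative, so one estimate covers all locations, scales and strikes. The projection step is the textbook analysis of linear least squares [Rigollet and Hütter (2023)], and its connection with linear approximation of a constraint set is developed by Wei, Fang and Wainwright (2018). We bound the resulting quadratic form by the Gaussian averaging used in Hsu, Kakade and Zhang (2012).

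From his main theorem, Yuan (2009, Theorem 3.2) deduces the rate $\ln^4 n/n$ for the density. That statement is false, even for normal errors and uniformly distributed strikes. We disprove it and supply a valid nearly parametric rate. The proof of the main theorem uses neither of these two additional results.

Section 2 recalls the estimate, Section 3 states the results and Section 4 concludes. The proofs are in the Appendix.

**2. Method.** The discount factor is known, and dividing the prices by it only rescales the errors, so we take $r=0$. Fix $M<\infty$ and $0<\underline\sigma\le\bar\sigma<\infty$, and put $\Theta=[-M,M]\times[\underline\sigma,\bar\sigma]$. Write $\phi(\cdot|\mu,\sigma^2)$ for the $N(\mu,\sigma^2)$ density and $\Phi$ for the standard normal distribution function. A single log-normal component gives the price

$$(2.1)\qquad \begin{aligned}C(X;\mu,\sigma^2)&=\int(e^s-X)_+\,\phi(s|\mu,\sigma^2)\,ds\\&=e^{\mu+\sigma^2/2}\,\Phi\Big(\frac{\mu+\sigma^2-\ln X}{\sigma}\Big)-X\,\Phi\Big(\frac{\mu-\ln X}{\sigma}\Big).\end{aligned}$$

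The admissible pricing functions are

$$(2.2)\qquad \mathcal C=\Big\{\int C(\cdot\,;\mu,\sigma^2)\,dG(\mu,\sigma):\ G\text{ a probability measure on }\Theta\Big\},$$

and the corresponding state price densities form the class $\mathcal F=\{C'':C\in\mathcal C\}$.

We observe $C_i=C(X_i)+\varepsilon_i$, $i=1,\dots,n$, for an unknown $C\in\mathcal C$ with density $f=C''$. The estimate is any measurable choice of

$$(2.3)\qquad \hat C_n\in\arg\min_{D\in\mathcal C}\sum_{i=1}^n\{C_i-D(X_i)\}^2,\qquad \hat f_n=\hat C_n''.$$

The vectors $(D(X_i))_{i\le n}$, $D\in\mathcal C$, form the convex hull of a compact subset of $\mathbf R^n$. A minimizer therefore exists and, as Yuan (2009) observes, Carathéodory's theorem provides one with at most $n+1$ components.

We use only that $\hat C_n$ belongs to $\mathcal C$ and fits the data at least as well as $C$. The results thus also cover minimization over any subclass containing $C$, such as the one defined by a forward price constraint.

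**3. Theoretical properties.** As in Yuan (2009), the errors are independent and, for some finite constants $\beta,\Gamma>0$ and all $i$,

(a) $E\varepsilon_i=0$;

(b) $E\exp(\beta\varepsilon_i^2)\le\Gamma$.

For random strikes, these assumptions are understood conditionally on the strikes. Let $\|g\|_n^2=n^{-1}\sum_i g(X_i)^2$.

THEOREM 3.1. *Assume* (a) *and* (b). *There is a constant $K$, depending only on $M,\underline\sigma,\bar\sigma,\beta,\Gamma$, such that for every $C\in\mathcal C$, every $n\ge2$, any strikes $X_1,\dots,X_n\ge0$ and every $x\ge0$,*

$$(3.1)\qquad \mathbb P\Big(\|\hat C_n-C\|_n^2>K\,\frac{\ln n+x}{n}\Big)\le e^{-x}.$$

*In particular, $\|\hat C_n-C\|_n^2=O_p(\ln n/n)$.*

For $n\ge3$ and $L\ge\sqrt{2K}$, the choice $x=L^2\ln n/(2K)$ gives

$$(3.2)\qquad \mathbb P\Big(\frac{\sqrt n}{\ln n}\|\hat C_n-C\|_n>L\Big)\le\mathbb P\Big(\sqrt{\frac{n}{\ln n}}\,\|\hat C_n-C\|_n>L\Big)\le n^{-L^2/(2K)}.$$

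The inequality between the outer terms is Theorem 3.1 of Yuan (2009).

We turn to the density, and write $\ell_n=\ln n/\ln\ln n$.

THEOREM 3.2. *Let the strikes be drawn independently from a density that is at least $\rho_0>0$ on $\Omega=(a,b)$, where $0<a<b<\infty$. Under* (a) *and* (b),

$$(3.3)\qquad \int_\Omega(\hat f_n-f)^2=O_p\Big(\frac{\ell_n^8\ln n}{n}\Big).$$

The bound extends by addition to finite unions of such intervals. Theorem 3.2 of Yuan (2009) asserts the rate $\ln^4 n/n$ on every open set where the strike density is bounded away from zero. Its proof applies Kolmogorov's interpolation inequality in the form

$$\int_\Omega(h'')^2\le K\Big(\int_\Omega h^2\Big)^{1-2/k}\Big(\int_\Omega(h^{(k)})^2\Big)^{2/k}.$$

This holds on the whole line but fails on a bounded interval, as $h(X)=X^2$ with $k\ge3$ shows. The next theorem shows that the assertion itself fails.

THEOREM 3.3. *Suppose that $M>0$, the strikes are independent and uniform on $\Omega$, and the errors are independent standard normal variables, independent of the strikes. For any sequence of estimates $\tilde f_n$ there are $f\in\mathcal F$ and $c>0$, neither depending on $n$, such that*

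$$(3.4)\qquad \limsup_{n\to\infty}\ \mathbb P\Big(\int_\Omega(\tilde f_n-f)^2\ge\frac{r_n}{n}\Big)>0,$$

*where*

(i) *$r_n=c\,\ell_n^8$ if $\Omega=(a,b)$ with $0<a<b<\infty$;*

(ii) *$r_n=\exp(c\sqrt{\ell_n})$ if $\Omega=(0,1)$.*

Since $\ell_n^8/\ln^4n\to\infty$, part (i) rules out the rate $\ln^4 n/n$. It also shows that (3.3) is optimal up to one factor $\ln n$. By part (ii), no power of $\ln n$ suffices for general open sets, so a restriction on $\Omega$ is needed as well.

**4. Conclusions.** At the accuracy relevant to $n$ observations, the log-normal mixture model lies inside a linear model with $O(\ln n)$ parameters. This fact alone accounts for the nearly parametric behavior of the fitted prices and sharpens the known bound. The state price density inherits a nearly parametric rate on bounded intervals away from zero. We have not closed the gap of one logarithm between Theorems 3.2 and 3.3(i).

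## APPENDIX

PROOF OF THEOREM 3.1. *Linear approximation.* Put

$$Q(s)=\frac{s^2+M^2}{\underline\sigma^2},\qquad \lambda=1+\frac{\underline\sigma^2}{4\bar\sigma^2}.$$

For $(\mu,\sigma)\in\Theta$, the quadratic $q(s)=Q(s)-(s-\mu)^2/(2\sigma^2)$ satisfies $0\le q\le Q$, and $\phi(s|\mu,\sigma^2)=e^{-Q}e^{q}/(\sigma\sqrt{2\pi})$. For every $k\ge1$,

$$(\mathrm A.1)\qquad 0\le e^q-\sum_{j<k}\frac{q^j}{j!}\le\lambda^{-k}\sum_{j\ge k}\frac{(\lambda q)^j}{j!}\le\lambda^{-k}e^{(\lambda-1)Q}e^q.$$

Multiply by $(e^s-X)_+e^{-Q}/(\sigma\sqrt{2\pi})$ and integrate with respect to $ds\,dG$. The finite sum is a polynomial in $s$ of degree less than $2k$, so it yields an element of

$$V=\operatorname{span}\Big\{X\mapsto\int(e^s-X)_+\,s^je^{-Q(s)}\,ds:\ 0\le j<2k\Big\}.$$

As $(e^s-X)_+\le e^s$, every member of $\mathcal C$ is an element of $V$ plus a function with values in $[0,B\lambda^{-k}]$, where

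$$B=\sup_{(\mu,\sigma)\in\Theta}\int\exp\Big(s+\frac{s^2+M^2}{4\bar\sigma^2}\Big)\phi(s|\mu,\sigma^2)\,ds\ge1.$$

This constant is finite because $1/(4\bar\sigma^2)<1/(2\sigma^2)$ on the compact set $\Theta$. Take $k=\lceil\ln(Bn)/\ln\lambda\rceil$. Then $\hat C_n-C$ is uniformly within $1/n$ of an element of $V$.

*Projection.* Let $h\in\mathbf R^n$ be the vector of values of $\hat C_n-C$ at the strikes, and let $\Pi$ be the orthogonal projection onto $\{(g(X_i))_{i\le n}:g\in V\}$. In the Euclidean norm, $|h-\Pi h|\le n^{-1/2}$. By (2.3), $|\varepsilon-h|^2\le|\varepsilon|^2$, so

$$|h|^2\le2\langle\varepsilon,h\rangle\le2|\Pi\varepsilon|\,|h|+\frac{2|\varepsilon|}{\sqrt n}\le\frac{|h|^2}{2}+2|\Pi\varepsilon|^2+1+\frac{|\varepsilon|^2}{n}.$$

Hence

$$(\mathrm A.2)\qquad n\|\hat C_n-C\|_n^2=|h|^2\le2+\varepsilon^{\top}A\varepsilon,\qquad A=4\Pi+\frac2nI.$$

The matrix $A$ does not depend on $\varepsilon$. Its eigenvalues $a_i$ lie in $[0,6]$ and sum to at most $8k+2$.

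*The noise.* Let $v=4\Gamma/\beta$, and let $\varepsilon_i'$ be an independent copy of $\varepsilon_i$. By (b), $\Gamma\ge1$ and $E(\varepsilon_i-\varepsilon_i')^{2j}\le4^jE\varepsilon_i^{2j}\le v^jj!$. Condition (a), Jensen's inequality and $(2j)!\ge2^j(j!)^2$ give the usual sub-Gaussian bound

$$Ee^{t\varepsilon_i}\le Ee^{t(\varepsilon_i-\varepsilon_i')}\le\sum_{j\ge0}\frac{(vt^2)^jj!}{(2j)!}\le e^{vt^2/2},\qquad t\in\mathbf R.$$

Let $Z\sim N(0,I)$ be independent of $\varepsilon$. Then

$$E\exp\Big(\frac{\varepsilon^\top A\varepsilon}{24v}\Big)=E\exp\Big(\frac{Z^\top A^{1/2}\varepsilon}{\sqrt{12v}}\Big)\le E\exp\Big(\frac{Z^\top AZ}{24}\Big)=\prod_i\Big(1-\frac{a_i}{12}\Big)^{-1/2}\le e^{k}.$$

Here the first step integrates out $Z$, the second integrates out $\varepsilon$, and the last uses $(1-y)^{-1/2}\le e^y$ for $0\le y\le1/2$. By (A.2) and Markov's inequality,

$$\mathbb P\big(n\|\hat C_n-C\|_n^2>2+24v(k+x)\big)\le e^{-x}.$$

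Since $k$ is at most a constant times $\ln n$, this proves (3.1). □

In the remaining proofs, $K$ and $c$ denote positive constants that do not depend on $n$ or $k$ and may change from line to line, and $\|\cdot\|_J$ is the norm of $L^2(J)$. We use the following classical properties of the Legendre polynomials $P_j$, which are orthogonal on $[-1,1]$ [Szegő (1975)]:

$$|P_j|\le1,\qquad \int_{-1}^1P_j^2=\frac2{2j+1},\qquad \int_{-1}^1(P_j')^2=j(j+1),\qquad P_j''(1)=\frac{(j-1)j(j+1)(j+2)}8.$$

Expansion in this basis and the Cauchy–Schwarz inequality show that, on a fixed bounded interval $J$, every polynomial $p$ of degree at most $k$, $k\ge1$, satisfies

$$(\mathrm A.3)\qquad \sup_J|p|\le Kk\|p\|_J,\qquad \|p'\|_J\le Kk^2\|p\|_J.$$

PROOF OF THEOREM 3.2. We reduce to polynomials, as is usual in estimating analytic functions [Ibragimov (1998)]. Let $g(x)=(\hat C_n-C)(e^x)$ and $J=(\ln a,\ln b)$. Since

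$$(\hat f_n-f)(e^x)=e^{-2x}\{g''(x)-g'(x)\},$$

it suffices to bound $\|g'\|_J^2+\|g''\|_J^2$.

By (2.1), $g$ extends to an entire function with $|g(z)|\le Ke^{K|z|^2}$, where $K$ is nonrandom. Cauchy's estimate on $|z|=\sqrt j$ bounds its $j$th Taylor coefficient at zero by $(K/j)^{j/2}$. Let $p$ be its Taylor polynomial of degree $k=\lceil3\ell_n\rceil$. Because $(k/2)\ln k\sim(3/2)\ln n$, for large $n$ we have

$$(\mathrm A.4)\qquad \max_{m=0,1,2}\ \sup_J|(g-p)^{(m)}|\le\sum_{j>k}(K/j)^{j/2}\le\frac1n.$$

Next we compare the empirical and integrated norms through a Gram matrix, as in Cohen, Davenport and Leviatan (2013). Let $\psi(x)$ be the vector of orthonormal Legendre polynomials on $J$ of degrees $0,\dots,k$, set to zero off $J$. Then $|\psi|^2\le Kk^2$. Put $x_i=\ln X_i$ and $\Sigma=n^{-1}\sum_i\psi(x_i)\psi(x_i)^\top$.

The density of $x_i$ is at least $a\rho_0$ on $J$, so all eigenvalues of $E\Sigma$ are at least $a\rho_0$. In the Frobenius norm,

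$$E\|\Sigma-E\Sigma\|_F^2\le \frac{E|\psi(x_1)|^4}{n}\le\frac{Kk^4}{n}\to0.$$

With probability tending to one, all eigenvalues of $\Sigma$ therefore exceed $a\rho_0/2$. On that event,

$$\|p\|_J^2\le\frac Kn\sum_{i:\,x_i\in J}p(x_i)^2\le K\big(\|\hat C_n-C\|_n^2+n^{-2}\big).$$

Thus $\|p\|_J^2=O_p(\ln n/n)$ by Theorem 3.1. Finally, (A.3) and (A.4) give $\|g'\|_J^2+\|g''\|_J^2\le K(k^8\|p\|_J^2+n^{-2})$, and (3.3) follows. □

PROOF OF THEOREM 3.3. The set $\mathcal D=\mathcal C-\mathcal C$ is convex and symmetric. For all large $k$ we construct $h_k\in\mathcal D$ with

$$(\mathrm A.5)\qquad \|h_k\|_\Omega\ge k^{-2k},\qquad \|h_k''\|_\Omega\ge R_k\|h_k\|_\Omega,$$

where $R_k=ck^4$ in case (i) and $R_k=e^{c\sqrt k}$ in case (ii). We then combine these perturbations into a single density.

*A supply of perturbations.* Set $\sigma=\underline\sigma$ and $t_0=M/(2\sigma^2)$. Take a smooth nonzero $w\ge0$ with compact support in $(-M/2,M/2)$. For $0\le t\le t_0$ define

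$$W(X)=X\int\phi(\ln X|\mu,\sigma^2)w(\mu)\,d\mu,\qquad w_t(\mu)=e^{t\mu-t^2\sigma^2/2}\,w(\mu-t\sigma^2).$$

The function $W$ is smooth and positive on $(0,\infty)$. From (2.1),

$$(\partial_\mu^2-\partial_\mu)C(X;\mu,\sigma^2)=X\phi(\ln X|\mu,\sigma^2).$$

Completing the square and then integrating by parts, we get

$$X^tW(X)=X\int\phi(\ln X|\mu,\sigma^2)w_t(\mu)\,d\mu=\int C(X;\mu,\sigma^2)(w_t''+w_t')(\mu)\,d\mu.$$

Scale $w$ so that $\int|w_t''+w_t'|\le1$ for all $t\in[0,t_0]$. The measure $(w_t''+w_t')\,d\mu$ has total mass zero and is supported in $[-M,M]$, so it is a difference of two probability measures there. Hence $X^tW(X)\in\mathcal D$.

Let $|q|_1$ denote the sum of the absolute coefficients of a polynomial $q$. By convexity and symmetry,

$$(\mathrm A.6)\qquad h_k(X)=W(X)\,q(X^{t_0/k})/|q|_1$$

belongs to $\mathcal D$ for every nonzero $q$ of degree at most $k$.

*Case* (i). Choose $\alpha>0$ and $\gamma$ so that $z(X)=\alpha X^{t_0/k}+\gamma$ maps $[a,b]$ onto $[-1,1]$. Then $\alpha\sim2k/\{t_0\ln(b/a)\}$ and $|\gamma|\le Kk$. On $[a,b]$ we have $c\le z'\le K$ and $|z''|\le K$. Take

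$$p=\sum_{j=0}^k(2j+1)P_j,\qquad q(y)=p(\alpha y+\gamma).$$

The recurrence $(j+1)P_{j+1}(z)=(2j+1)zP_j(z)-jP_{j-1}(z)$ gives $|P_j|_1\le3^j$, so $|q|_1\le(Kk)^k$.

In $L^2(-1,1)$ we have $\|p\|=\sqrt2\,(k+1)$, and also $p''(1)\ge ck^6$. By (A.3), $\|p'\|\le Kk^3$ and $\|p''\|\ge ck^5$. The function $u=W\cdot(p\circ z)$ has

$$u''=W(z')^2\,p''(z)+(2W'z'+Wz'')\,p'(z)+W''\,p(z).$$

Therefore $ck\le\|u\|_\Omega\le Kk$ and $\|u''\|_\Omega\ge ck^5-Kk^3$. As $h_k=u/|q|_1$, (A.5) holds for large $k$.

*Case* (ii). Take $q(y)=(1-y)^k$, so that $|q|_1=2^k$. On $[1/4,1/2]$ we have $h_k\ge(c/k)^k$, which gives the first part of (A.5).

The function $h_k$ is positive on $(0,1)$ and vanishes at $1$. It and its first two derivatives tend to zero at $0$, because of the Gaussian factor in $W$. Let $X_*=e^{-y}$ be a point of $(0,1)$ where it is largest. The logarithmic derivative vanishes there, so

$$\frac{t_0}{e^{t_0y/k}-1}=\frac{X_*W'(X_*)}{W(X_*)}\le1+\frac{M+y}{\sigma^2}.$$

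If $y\le\sqrt k$ and $k$ is large, the left side is at least $k/(2y)$. Thus $y\ge c\sqrt k$ in any case. The second part of (A.5) now follows from

$$\|h_k\|_\Omega\le h_k(X_*)=\int_0^{X_*}(X_*-S)\,h_k''(S)\,dS\le e^{-3y/2}\|h_k''\|_\Omega.$$

*A single density.* We randomize over infinitely many two-point problems, in the manner of Antos and Lugosi (1998) and Antos, Györfi and Kohler (2000). Put $h_k=0$ for the finitely many $k$ not covered above, and write $h_k=D_{k,1}-D_{k,0}$ with $D_{k,0},D_{k,1}\in\mathcal C$. For $\omega\in\{0,1\}^{\mathbf N}$ let

$$C_\omega=\sum_{k\ge1}2^{-k}D_{k,\omega_k}\in\mathcal C,\qquad f_\omega=C_\omega''.$$

For large $k$ set $\delta_k=2^{-k}\|h_k\|_\Omega$ and $n_k=\lceil\delta_k^{-2}\rceil$. Since $\mathcal C$ is uniformly bounded, $n_k\to\infty$. By (A.5), eventually $\ln n_k\le5k\ln k$, and hence $\ell_{n_k}\le5k$. Define

$$\pi_k(\omega)=\mathbb P_\omega\Big(\|\tilde f_{n_k}-f_\omega\|_\Omega\ge\frac{R_k}{2\sqrt{n_k}}\Big).$$

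Suppose $\omega$ and $\omega'$ differ only in coordinate $k$. Then $\|f_\omega-f_{\omega'}\|_\Omega\ge R_k\delta_k\ge R_k/\sqrt{n_k}$, so the events defining $\pi_k(\omega)$ and $\pi_k(\omega')$ cover the sample space. The Kullback–Leibler divergence between the two laws of $n_k$ observations is $n_k\delta_k^2/(2|\Omega|)\le1/|\Omega|$.

For any two laws and any event $H$, one has $\mathbb P(H)+\mathbb P'(H^c)\ge\frac12e^{-\mathrm{KL}(\mathbb P,\mathbb P')}$ [Tsybakov (2009), Lemma 2.6]. Therefore

$$\pi_k(\omega)+\pi_k(\omega')\ge\tfrac12e^{-1/|\Omega|}.$$

Average over independent fair bits $\omega_1,\omega_2,\dots$ and apply Fatou's lemma to $1-\pi_k$. This gives $E_\omega\limsup_k\pi_k(\omega)\ge\frac14e^{-1/|\Omega|}$, so some fixed $\omega$ has $\limsup_k\pi_k(\omega)>0$. Since $\ell_{n_k}\le5k$, we have $r_{n_k}\le R_k^2/4$ for large $k$ when the constant in $r_n$ is small enough. This proves (3.4) with $f=f_\omega$. □
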